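\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,bm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{The attainable spectra of general-purpose preconditioners\\ for regularized interior point methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine which spectra can occur when regularized normal equations are preconditioned by dropping columns and sparsifying rows. Gondzio, Pougkakiotis and Pearson enclosed these spectra in an interval and bounded the number of non-unit eigenvalues. We show that the eigenvalues above and below $1$ are linked by Horn's problem on sums of symmetric matrices, and that nothing else, apart from positivity, restricts them. For each level of regularization we also find the exact range of every individual eigenvalue. As applications, we obtain the worst-case number of CG iterations for vanishing regularization, with its leading constant, and the order of each eigenvalue in the limit of an interior point method.
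\end{abstract}

\section{Introduction}

This paper studies preconditioning for the Newton systems of regularized Interior Point Methods (IPMs), which read
\begin{equation}\label{eq:K}
\begin{bmatrix}-(Q+\rho I_n)&A^\top\\ A&\delta I_m\end{bmatrix}
\begin{bmatrix}\Delta x\\ \Delta y\end{bmatrix}
=\begin{bmatrix}\xi_1\\ \xi_2\end{bmatrix},
\end{equation}
with $A\in\mathbb{R}^{m\times n}$, $m\le n$, $Q\succeq0$ and $\delta,\rho>0$. Eliminating $\Delta x$ gives the normal equations matrix $M=BB^\top+\delta I_m$, where $B=AG^{1/2}$ and $G=(Q+\rho I_n)^{-1}$. Dense rows or columns of $A$ make $M$ expensive to factorize, and one then turns to the Preconditioned Conjugate Gradient (PCG) method.

Bergamaschi et al.\ \cite{BGMPP} precondition $M$ by dropping columns of $A$, and De Simone et al.\ \cite{DDGPV} do so by sparsifying rows of $M$. Gondzio, Pougkakiotis and Pearson \cite{GPP} combine the two in a preconditioner $P$ with $k_c$ dropped columns and $k_r$ sparsified rows. Their main result \cite[Theorem 2.1]{GPP} says that $P^{-1}M$ has at least $\max\{m-2k_r-k_c,0\}$ unit eigenvalues, and that its spectrum lies in
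\begin{equation}\label{eq:old}
\left[1/\kappa,\ 2+\tau\right].
\end{equation}
Here $\kappa=1+\sigma_{\max}^2(B)/\delta$, and $\tau$ measures the dropped columns (see \eqref{eq:data}). We know of no later refinement of this theorem.

Several general results bear on the question. For $k_c=0$, the matrix $P$ is a block Jacobi preconditioner. The spectrum is then symmetric about $1$, and is controlled by the strengthened Cauchy--Schwarz constant and Wielandt's inequality \cite{Axelsson,HJ}. Castro and Cuesta \cite{CC} study the effect of regularization on a related splitting. Thompson and Freede \cite{TF}, extending work of Aronszajn, give inequalities between the eigenvalues of a Hermitian matrix and those of its diagonal blocks. Li and Poon \cite{LP} derive a complete list of such inequalities from the solution of Horn's problem (see also \cite{Fulton,Paradan}). Their result applies to $P^{-1/2}MP^{-1/2}$ and leads to a Horn problem of order $m$, but it takes no account of the regularization.

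We replace \eqref{eq:old} by a description of the whole spectrum. Let $E\succeq0$ be the preconditioned contribution of the dropped columns. We prove that $P^{-1}M$ is always similar to a matrix
\[
\begin{bmatrix}I_{k_r}-V^\top V&0\\0&I_{m-k_r}+E+VV^\top\end{bmatrix},\qquad \|V\|<1,
\]
and that every such matrix occurs. For given $\kappa$ we find the best bound on $\|V\|$ that is necessary, the best bound that is sufficient, and the exact range of the $i$-th eigenvalue for every $i$ (Theorem~\ref{thm:main}). The optimal form of \eqref{eq:old}, and the optimal count of unit eigenvalues, follow as a corollary.

The endpoints in \eqref{eq:old} turn out to be within a factor of two of the truth, so the main gain lies in locating the remaining eigenvalues. Suppose that all but a fixed number of the dropped columns are small, as is usual in IPMs. We show that the worst-case number of PCG iterations is then asymptotic to an explicit multiple of $k_r\log\kappa$, whereas the interval \eqref{eq:old} gives a bound of order at least $\sqrt\kappa$. We also show that ranks of submatrices of $A$ determine how many eigenvalues degenerate as an IPM converges.

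\paragraph{Notation.}
For a symmetric matrix $X$, the vector $\lambda(X)$ lists the eigenvalues $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$. The same notation is used for matrices similar to symmetric ones. Norms are Euclidean or spectral, $\preceq$ is the semi-definite order, and $\diag(\cdot)$ builds a diagonal or block-diagonal matrix. We write $f=\bm\Theta(g)$ if $f/g$ stays between two positive constants in the limit considered.

\paragraph{Structure of the article.}
Section~\ref{sec:NE} contains the main theorem, its proof and its comparison with \cite{GPP}. Section~\ref{sec:IPM} treats PCG and the IPM limit, and Section~\ref{sec:concl} concludes. One lemma is proved in Appendix~\ref{app}.

\section{Regularized normal equations}\label{sec:NE}

Put $r\coloneqq k_r$ and $s\coloneqq m-k_r$. We order the rows and columns of $B$ so that the $r$ sparsified rows and the $k_c$ dropped columns come first:
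\[
B=\begin{bmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{bmatrix},\quad B_{11}\in\mathbb{R}^{r\times k_c},\qquad
M=BB^\top+\delta I_m=\begin{bmatrix}M_{11}&M_{21}^\top\\M_{21}&M_{22}\end{bmatrix}.
\]
The preconditioner of \cite{GPP} is
\[
P\coloneqq\diag\big(M_{11},\widetilde M_{22}\big),\qquad \widetilde M_{22}\coloneqq B_{22}B_{22}^\top+\delta I_s=M_{22}-B_{21}B_{21}^\top.
\]
Only $B$ and $\delta$ enter the analysis, so $Q$ may be replaced by the approximation $\widehat Q$ of \cite{GPP}. Conversely, every $B$ comes from a system \eqref{eq:K}, on taking $A=BG^{-1/2}$. The quantities in \eqref{eq:old} are
\begin{equation}\label{eq:data}
\kappa(B)\coloneqq1+\frac{\sigma_{\max}^2(B)}{\delta},\qquad
\tau(B)\coloneqq\frac{\lambda_{\max}(B_{21}B_{21}^\top)}{\delta+\lambda_{\min}(B_{22}B_{22}^\top)}.
\end{equation}
With $E\coloneqq\widetilde M_{22}^{-1/2}B_{21}B_{21}^\top\widetilde M_{22}^{-1/2}$ and $C\coloneqq\widetilde M_{22}^{-1/2}M_{21}M_{11}^{-1/2}$, we have
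\begin{equation}\label{eq:N}
P^{-1/2}MP^{-1/2}=I_m+N(C),\qquad N(C)\coloneqq\begin{bmatrix}0&C^\top\\C&E\end{bmatrix}.
\end{equation}
Note that $\rank E\le k_c$ and $\lambda_1(E)\le\tau(B)\le\kappa(B)-1$.

If $r=0$, the matrix in \eqref{eq:N} is $I+E$, and if $r=m$ it is $I$. We therefore assume that $r,s\ge1$. We also assume that $n-k_c\ge s$. This is needed only for assertions that something is attained; all the bounds hold without it.

\subsection{The attainable spectra}

Fix $\kappa>1$. Call $\eta\in\mathbb{R}^s$ \emph{admissible} if $\kappa-1\ge\eta_1\ge\cdots\ge\eta_s\ge0$ and $\eta_i=0$ for $i>k_c$. By convention, $\eta_i=+\infty$ for $i\le0$. The set that we wish to describe is
\[
\mathcal S(\eta,\kappa)\coloneqq\left\{\lambda(P^{-1}M):\ B\in\mathbb{R}^{m\times n},\ \kappa(B)\le\kappa,\ \lambda(E)=\eta\right\}.
\]
For $0<\ell\le1$, let $\mathcal H(\eta,\ell)$ be the set of ordered spectra of the matrices
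\[
\diag\left(I_r-V^\top V,\ I_s+\diag(\eta)+VV^\top\right),\qquad V\in\mathbb{R}^{s\times r},\quad \|V\|^2\le1-\ell,
\]
and let $\mathcal H(\eta)\coloneqq\bigcup_{\ell>0}\mathcal H(\eta,\ell)$. These sets do not change if $\diag(\eta)$ is replaced by another symmetric matrix with spectrum $\eta$.

The bounds are expressed through scalar functions of $x\in[0,\kappa-1]$:
\begin{gather*}
q(x)\coloneqq\max\left\{1+x,\frac{\kappa+1}{2}\right\},\qquad
\omega(x)\coloneqq\frac{\kappa}{q(x)\,(\kappa+1-q(x))},\\
\phi_\pm(x)\coloneqq\frac{2+x\pm\sqrt{(2+x)^2-4(1+x)\,\omega(x)}}{2}.
\end{gather*}
In particular, $\phi_-(0)=2/(\kappa+1)$ and $\phi_+(0)=2\kappa/(\kappa+1)$.

\begin{theorem}\label{thm:main}
Let $\kappa>1$ and let $\eta$ be admissible.
\begin{enumerate}
\item[(a)] We have
\begin{equation}\label{eq:sandwich}
\mathcal H\big(\eta,\phi_-(\eta_1)\big)\ \subseteq\ \mathcal S(\eta,\kappa)\ \subseteq\ \mathcal H\big(\eta,\phi_-(\eta_s)\big).
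\end{equation}
The constant $\phi_-(\eta_1)$ cannot be decreased, and $\phi_-(\eta_s)$ cannot be increased. If $\kappa(B)$ is unrestricted, the set of spectra attainable with $\lambda(E)=\eta$ is exactly $\mathcal H(\eta)$.
\item[(b)] As $\lambda$ runs over $\mathcal S(\eta,\kappa)$, the set of values taken by $\lambda_i$ is exactly
\[
\begin{cases}
\big[\,1+\eta_i,\ \min\{\phi_+(\eta_i),\,1+\eta_{i-r}\}\,\big]&\text{if }1\le i\le s,\\[2pt]
\{1\}&\text{if }s<i\le r,\\[2pt]
\big[\,\phi_-(\eta_{i-r}),\ 1\,\big]&\text{if }\max\{r,s\}<i\le m.
\end{cases}
\]
\item[(c)] For every $B$, exactly $\rank M_{21}$ eigenvalues of $P^{-1}M$ are smaller than $1$, and exactly $\rank\,[\,M_{21}\ \ B_{21}\,]$ are larger than $1$.
\end{enumerate}
\end{theorem}

\subsection{Proof of the theorem}

Replacing $B$ by $B/\sqrt\delta$ and $\delta$ by $1$ changes none of $P^{-1}M$, $E$, $C$, $\kappa(B)$ and $\tau(B)$. Hence we take $\delta=1$ in this subsection.

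We first record some properties of $\phi_\pm$. Since $1\le q(x)\le\kappa$, we have $0<\omega(x)\le1$. Put
\[
\psi(x)\coloneqq(1+x)(1-\omega(x))\ge0 .
\]
The numbers $\phi_\pm(x)$ have sum $2+x$ and product $(1+x)\omega(x)$. Equivalently,
\begin{equation}\label{eq:quad}
z^2-xz-\psi(x)=\big(z+1-\phi_-(x)\big)\big(z+1-\phi_+(x)\big).
\end{equation}
This quadratic is non-positive at $z=0$ and at $z=x$. Together with the value of the product, this gives
\begin{equation}\label{eq:order}
0<\phi_-(x)\le\omega(x)\le1\le1+x\le\phi_+(x)<2+x.
\end{equation}
Both $\phi_+$ and $\phi_-$ are non-decreasing. Indeed, they are continuous, and for $x\notin\{0,(\kappa-1)/2\}$ the logarithmic derivative of their product is $1/u$, where $u=\min\{1+x,\kappa-x\}\in[1,1+x]$. Differentiating the sum and the product, and using \eqref{eq:order}, we get
\[
(\phi_+-\phi_-)\,\phi_+'=\phi_+\left(1-\phi_-/u\right)\ge0,\qquad
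(\phi_+-\phi_-)\,\phi_-'=\phi_-\left(\phi_+/u-1\right)\ge0.
\]

The first lemma shows how the regularization limits the coupling block $C$. For $x\le(\kappa-1)/2$ it is Wielandt's inequality \cite{HJ}. For larger $x$ it is stronger, because it also uses $\widetilde M_{22}\succeq\delta I$.

\begin{lemma}\label{lem:coupling}
If $\kappa(B)\le\kappa$, $\|y\|=1$ and $x=y^\top Ey$, then $\|C^\top y\|^2\le\psi(x)$.
\end{lemma}
\begin{proof}
Take a unit vector $w\in\mathbb{R}^r$, and set $f_1=(M_{11}^{-1/2}w,0)$ and $f_2=(0,\widetilde M_{22}^{-1/2}y)$. Let
$T=\left[\begin{smallmatrix}\alpha&\beta\\ \beta&\zeta\end{smallmatrix}\right]$
be the compression of $M$ to the orthonormal pair $f_1/\|f_1\|$, $f_2/\|f_2\|$. Since $\|f_2\|\le1$,
\[
\zeta=\frac{1+x}{\|f_2\|^2}\ge1+x,\qquad \frac{\beta^2}{\alpha\zeta}=\frac{(y^\top Cw)^2}{1+x}.
\]
The spectrum of $T$ lies in $[1,\kappa]$, so $T+\kappa T^{-1}\preceq(\kappa+1)I$. The $(2,2)$ entry of this inequality reads $\kappa\alpha/(\alpha\zeta-\beta^2)\le\kappa+1-\zeta$. Hence
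\[
1-\frac{\beta^2}{\alpha\zeta}\ \ge\ \frac{\kappa}{\zeta(\kappa+1-\zeta)}\ \ge\ \omega(x),
\]
because $q(x)$ maximizes $\zeta(\kappa+1-\zeta)$ over $\zeta\ge1+x$. Thus $(y^\top Cw)^2\le\psi(x)$ for all unit vectors $w$.
\end{proof}

The second lemma supplies all our examples. For $\mathcal J\subseteq\{1,\dots,s\}$ with $|\mathcal J|\le r$, let $Z_{\mathcal J}\in\mathbb{R}^{s\times r}$ have as columns the coordinate vectors indexed by $\mathcal J$, followed by zero columns.

\begin{lemma}\label{lem:realize}
Let $\eta$ be admissible, $E=\diag(\eta)$, and $C=\psi(E)^{1/2}Z$, where $Z\in\mathbb{R}^{s\times r}$ and $\|Z\|\le1$. Then some $B$ with $\kappa(B)\le\kappa$ and $\tau(B)=\eta_1$ produces these matrices $E$ and $C$ in \eqref{eq:N}. If $Z=Z_{\mathcal J}$ with $\mathcal J\ne\emptyset$, one can have $\kappa(B)=\kappa$.
\end{lemma}
\begin{proof}
Write $q_j=q(\eta_j)$, and define
\[
D_1=\diag\Big(\frac1{\kappa+1-q_j}\Big),\qquad D_2=\diag\Big(\frac{1+\eta_j}{q_j}\Big)\preceq I,\qquad
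H_0=\begin{bmatrix}I_s&\psi(E)^{1/2}\\ \psi(E)^{1/2}&I_s+E\end{bmatrix}.
\]
Let $D_0=\diag(D_1,D_2)$. The matrix $D_0^{-1/2}H_0D_0^{-1/2}$ splits into $2\times2$ blocks. The $j$-th block has diagonal $(\kappa+1-q_j,\,q_j)$ and determinant $(\kappa+1-q_j)q_j\,\omega(\eta_j)=\kappa$, so its eigenvalues are $1$ and $\kappa$. Therefore $D_0\preceq H_0\preceq\kappa D_0$.

Put $U=\diag(Z,I_s)$ and $J=\diag(I_r-Z^\top Z,0)\succeq0$. Then
\[
H\coloneqq U^\top H_0U+J=I+N(C),\qquad
D\coloneqq U^\top D_0U+J=\diag\big(Z^\top D_1Z+I-Z^\top Z,\ D_2\big)
\]
satisfy $0\prec D\preceq H\preceq\kappa D$. Hence $M\coloneqq D^{-1/2}HD^{-1/2}$ satisfies $I\preceq M\preceq\kappa I$.

Since $\rank E\le k_c$ and $n-k_c\ge s$, we can choose $B_{21}$ and $B_{22}$ with
\[
B_{21}B_{21}^\top=D_2^{-1}E,\qquad B_{22}B_{22}^\top=D_2^{-1}-I.
\]
The rows of $[\,B_{21}\ B_{22}\,]$ have Gram matrix $M_{22}-I$. So do the last $s$ rows of the $m\times n$ matrix $F=[\,(M-I)^{1/2}\ \ 0\,]$. There is thus an orthogonal $O$ for which $B\coloneqq FO$ has $[\,B_{21}\ B_{22}\,]$ as its last $s$ rows. For this $B$ we have $BB^\top+I=M$ and $P=D^{-1}$, so $P^{-1/2}MP^{-1/2}=H$ and $\kappa(B)\le\kappa$.

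The function $xq(x)/(1+x)$ is non-decreasing, and $q(x)/(1+x)$ is non-increasing. Hence the numerator and the denominator of $\tau(B)$ are both attained at $j=1$, and $\tau(B)=\eta_1$. Finally, if $Z=Z_{\mathcal J}\neq0$, one of the $2\times2$ blocks above is a principal submatrix of $M$, so $\kappa(B)=\kappa$.
\end{proof}

Every $C$ with $CC^\top\preceq\psi(E)$ has the form required by Lemma~\ref{lem:realize}. For $Z=Z_{\mathcal J}$, identity \eqref{eq:quad} shows that the spectrum of $P^{-1}M$ consists of
\begin{equation}\label{eq:example}
\phi_\pm(\eta_j)\ \ (j\in\mathcal J),\qquad 1+\eta_j\ \ (j\notin\mathcal J),\qquad\text{and $r-|\mathcal J|$ ones}.
\end{equation}

Next we pass to a quadratic eigenvalue problem, of the kind studied by Duffin \cite{Duffin}. Fix $E\succeq0$. For $W\succeq0$ of order $s$, put
\[
L_W(z)\coloneqq z^2I_s-zE-W.
\]
The matrix $N(W^{1/2})$ has order $2s$ and a zero principal block of order $s$. By interlacing, its eigenvalues can be written as
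\[
a_1(W)\ge\cdots\ge a_s(W)\ge0\ge-b_s(W)\ge\cdots\ge-b_1(W).
\]
This defines vectors $a(W),b(W)\in\mathbb{R}^s$. We also set $b_j(W)=0$ for $j>s$.

\begin{lemma}\label{lem:pencil}
Let $C\in\mathbb{R}^{s\times p}$ and $W=CC^\top$.
\begin{enumerate}
\item[(i)] $\lambda(N(C))=\big(a_1(W),\dots,a_s(W),-b_p(W),\dots,-b_1(W)\big)$.
\item[(ii)] The number of negative eigenvalues of $L_W(z)$ equals the number of eigenvalues of $N(C)$ above $z$ if $z>0$, and the number below $z$ if $z<0$.
\item[(iii)] $N(C)$ has $\rank C$ negative and $\rank\,[\,C\ \ E\,]$ positive eigenvalues.
\end{enumerate}
\end{lemma}
\begin{proof}
For $z\neq0$, the Schur complement of $zI_p$ in $zI-N(C)$ is $L_W(z)/z$. Sylvester's law of inertia gives (ii). Moreover, $\det(zI-N(C))=z^{p-s}\det L_W(z)$, so the non-zero eigenvalues of $N(C)$ depend only on $W$. By interlacing, the first $s$ eigenvalues are non-negative and the last $p$ are non-positive. This gives (i).

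If $N(C)(u,v)=0$, then $C^\top v=0$ and $Cu+Ev=0$. Hence $v^\top Ev=0$, so that $Ev=0$ and $Cu=0$. The null space of $N(C)$ is therefore the product of the null spaces of $C$ and $[\,C\ E\,]^\top$. Its orthogonal complement is a product $\mathcal X_1\times\mathcal X_2$ of spaces of dimensions $\rank C$ and $\rank[\,C\ E\,]$. On this complement the quadratic form of $N(C)$ is non-degenerate. It vanishes on $\mathcal X_1\times\{0\}$, so it has at least $\dim\mathcal X_1$ negative eigenvalues. It is non-negative on $\{0\}\times\mathcal X_2$, so it has at least $\dim\mathcal X_2$ positive ones. Counting dimensions gives (iii).
\end{proof}

The last lemma identifies the inverse eigenvalue problem for $L_W$ with the problem of adding two symmetric matrices.

\begin{lemma}\label{lem:flow}
Let $E\succeq0$, and let $a,b\in\mathbb{R}^s$ be non-negative and non-increasing. The following are equivalent:
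\begin{enumerate}
\item[(i)] $a=a(W)$ and $b=b(W)$ for some $W\succeq0$;
\item[(ii)] $a=\lambda(E+Y)$ and $b=\lambda(Y)$ for some symmetric $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (c) follows from \eqref{eq:N} and Lemma~\ref{lem:pencil}(iii). We prove the rest in four steps.

\textbf{Step 1: the bounds in (b).} Let $\kappa(B)\le\kappa$, $\lambda(E)=\eta$ and $W=CC^\top$. Interlacing with the diagonal blocks $I+E$ and $I_r$ gives $1+\eta_i\le\lambda_i\le1+\eta_{i-r}$ for $i\le s$. It also gives $\lambda_i\ge1$ for $i\le r$, and $\lambda_i\le1$ for $i>s$. By Lemma~\ref{lem:coupling} and \eqref{eq:quad}, a unit vector $y$ with $x=y^\top Ey$ satisfies
\begin{equation}\label{eq:form}
y^\top L_W(z)y\ge\big(z+1-\phi_-(x)\big)\big(z+1-\phi_+(x)\big).
\end{equation}

Let $i\le s$ and $z>\phi_+(\eta_i)-1\ge0$. On the span of the eigenvectors of $E$ belonging to $\eta_i,\dots,\eta_s$ we have $x\le\eta_i$, so the right-hand side of \eqref{eq:form} is positive. Thus $L_W(z)$ has at most $i-1$ negative eigenvalues, and $\lambda_i\le1+z$ by Lemma~\ref{lem:pencil}(ii). It follows that $\lambda_i\le\phi_+(\eta_i)$.

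Let $i>\max\{r,s\}$ and $z<\phi_-(\eta_{i-r})-1\le0$. On the span belonging to $\eta_1,\dots,\eta_{i-r}$ we have $x\ge\eta_{i-r}$, and the right-hand side of \eqref{eq:form} is again positive. Hence at most $s-(i-r)=m-i$ eigenvalues of $N(C)$ lie below $z$. It follows that $\lambda_i\ge\phi_-(\eta_{i-r})$.

\textbf{Step 2: attainment in (b).} We use \eqref{eq:example}. For $i\le s$, take $\mathcal J=\{j\ge1: i-r<j\le i\}$. Each index $j\le i$ contributes an eigenvalue that is at least $\min\{\phi_+(\eta_i),1+\eta_{i-r}\}$, so the upper endpoint is attained. For $i>\max\{r,s\}$, take $\mathcal J=\{i-r,\dots,s\}$, which has $m-i+1\le r$ elements. Each of them contributes an eigenvalue that is at most $\phi_-(\eta_{i-r})$, so the lower endpoint is attained. In both cases $Z=0$ gives the other endpoint. By continuity, the matrices $Z=tZ_{\mathcal J}$, $0\le t\le1$, give all intermediate values.

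\textbf{Step 3: the second inclusion in (a).} Take $B$ and $W$ as in Step 1. Lemma~\ref{lem:flow} provides $Y\succeq0$ with $\lambda(Y)=b(W)$ and $\lambda(E+Y)=a(W)$. By Lemma~\ref{lem:pencil}(iii), $\rank Y=\rank W\le r$, so $Y=VV^\top$ with $V\in\mathbb{R}^{s\times r}$. By Step 1, $\|V\|^2=1-\lambda_m\le1-\phi_-(\eta_s)$. Lemma~\ref{lem:pencil}(i) now gives $\lambda\in\mathcal H(\eta,\phi_-(\eta_s))$. The constant cannot be increased, since $\lambda_m=\phi_-(\eta_s)$ occurs.

\textbf{Step 4: the first inclusion in (a).} Let $E=\diag(\eta)$ and $b_1\coloneqq\|V\|^2\le1-\phi_-(\eta_1)$. Lemma~\ref{lem:flow} provides $W\succeq0$ with $b(W)=\lambda(VV^\top)$ and $a(W)=\lambda(E+VV^\top)$. By Lemma~\ref{lem:pencil}(iii), $\rank W=\rank V\le r$, so $W=CC^\top$ with $C\in\mathbb{R}^{s\times r}$.

By Lemma~\ref{lem:pencil}(ii), $L_W(z)\succeq0$ for $z<-b_1$, and by continuity also for $z=-b_1$. For every $j$ we have $\phi_-(\eta_j)\le\phi_-(\eta_1)\le1-b_1\le\phi_+(\eta_j)$. Thus \eqref{eq:quad} gives $b_1^2+b_1\eta_j\le\psi(\eta_j)$, and
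\[
CC^\top=W\preceq b_1^2I+b_1E\preceq\psi(E).
\]
Lemmas~\ref{lem:realize} and \ref{lem:pencil}(i) show that the spectrum associated with $V$ lies in $\mathcal S(\eta,\kappa)$.

Now let $0<\ell<\phi_-(\eta_1)$, and let $V$ have the single non-zero entry $\sqrt{1-\ell}$ in position $(1,1)$. The resulting element of $\mathcal H(\eta,\ell)$ has $\lambda_1=2+\eta_1-\ell>\phi_+(\eta_1)$, which (b) excludes. So the constant cannot be decreased. Finally, $\phi_-(\eta_1)\le\omega(\eta_1)\to0$ as $\kappa\to\infty$, and the last assertion of (a) follows from \eqref{eq:sandwich}.
\end{proof}

\subsection{Consequences}

We first state the outcome in the quantities used in \cite[Theorem 2.1]{GPP}.

\begin{corollary}\label{cor:data}
Let $B\ne0$, $\kappa=\kappa(B)$, $\tau=\tau(B)$ and $\lambda=\lambda(P^{-1}M)$.
\begin{enumerate}
\item[(i)] All eigenvalues lie in
\[
\left[\frac{2\delta}{2\delta+\sigma_{\max}^2(B)},\ \phi_+(\tau)\right]\subset\left(\frac1\kappa,\ 2+\tau\right).
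\]
If $s\ge2$ and $k_c\ge1$, each endpoint is attained for any prescribed $\kappa>1$ and $\tau\in[0,\kappa-1]$. If also $k_r\ge2$, one matrix attains both.
\item[(ii)] At most $k_r$ eigenvalues lie below $1$, at most $k_r$ lie above $1+\tau$, and at most $k_c$ lie above $2\kappa/(\kappa+1)$.
\item[(iii)] $2\le\lambda_i+\lambda_{m+1-i}\le2+\tau$ for $i\le\min\{r,s\}$.
\item[(iv)] At least $\max\{m-2k_r-k_c,\ 2k_r-m,\ 0\}$ eigenvalues equal $1$, and equality holds for some $B$.
\end{enumerate}
\end{corollary}
\begin{proof}
The bounds in (i) and (ii) follow from Theorem~\ref{thm:main}(b), the inequality $\eta_1\le\tau$, and the monotonicity of $\phi_\pm$. For attainment, use Lemma~\ref{lem:realize} with $\eta=(\tau,0,\dots,0)$ and $\mathcal J=\{1\}$, $\{s\}$ or $\{1,s\}$. By Theorem~\ref{thm:main}(a),
\[
\lambda_i+\lambda_{m+1-i}-2=\lambda_i(E+VV^\top)-\lambda_i(VV^\top)\in[0,\eta_1],
\]
which gives (iii). By Theorem~\ref{thm:main}(c), there are at least $m-\min\{r,s\}-\min\{r+k_c,s\}$ unit eigenvalues, and this is the number in (iv). Equality holds in \eqref{eq:example} if $\eta$ has $\min\{k_c,s\}$ positive entries, all below $\kappa-1$, and $\mathcal J$ consists of the last $\min\{r,s\}$ indices.
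\end{proof}

When only $k_r$ and $k_c$ are prescribed, the attainable spectra are described by a short list of inequalities.

\begin{corollary}\label{cor:interlace}
Let $\lambda_1\ge\cdots\ge\lambda_m>0$. Put $a_i=\lambda_i-1$ for $i\le s$ and $b_j=1-\lambda_{m+1-j}$ for $j\le r$, and extend both sequences by zeros. Then $\lambda=\lambda(P^{-1}M)$ for some $B$ if and only if
\[
0\le a_{i+k_c}\le b_i\le a_i\qquad\text{for all }i\ge1.
\]
\end{corollary}
\begin{proof}
Necessity follows from Theorem~\ref{thm:main}(a) and Weyl's inequalities, since $E\succeq0$ and $\rank E\le k_c$. For sufficiency, define $c^{(l)}\in\mathbb{R}^s$ by $c^{(l)}_i=\max\{b_i,a_{i+k_c-l}\}$, for $0\le l\le k_c$. These vectors lead from $(b_i)_{i\le s}$ to $(a_i)_{i\le s}$, and they satisfy $c_i^{(l+1)}\ge c_i^{(l)}\ge c_{i+1}^{(l+1)}$. By the converse of the interlacing theorem \cite[Section 4.3]{HJ}, each such step is produced by a positive semi-definite update of rank at most one. Start from $Y=\diag(b_1,\dots,b_s)$ and let $E$ be the sum of the updates. Then $\rank E\le k_c$, $\rank Y\le r$ and $\|Y\|<1$, so Theorem~\ref{thm:main}(a) applies.
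\end{proof}

\begin{remark}
By the theorems of Klyachko and Knutson--Tao, three ordered vectors are the spectra of two real symmetric matrices and of their sum exactly when they satisfy the trace identity and Horn's inequalities \textnormal{\cite{Fulton}}. In the notation of Corollary~\textnormal{\ref{cor:interlace}}, membership of $\mathcal H(\eta)$ therefore means that $b\ge0$, that $b_j=0$ for $j>s$, and that
\[
\sum_{i\le s}a_i=\sum_{i\le s}(\eta_i+b_i),\qquad
\sum_{k\in\mathcal K}a_k\le\sum_{i\in\mathcal I}\eta_i+\sum_{j\in\mathcal J}b_j
\]
for all Horn triples $(\mathcal I,\mathcal J,\mathcal K)$ of subsets of $\{1,\dots,s\}$. In particular, the closure of $\mathcal H(\eta)$ is a convex polytope. None of our proofs uses these theorems.
\end{remark}

\begin{remark}\label{rem:window}
For fixed $\kappa$, the inclusions \eqref{eq:sandwich} decide every candidate spectrum except those with $\phi_-(\eta_s)\le\lambda_m<\phi_-(\eta_1)$. By \eqref{eq:order} and monotonicity,
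\begin{equation}\label{eq:window}
\frac2{\kappa+1}\le\phi_-(x)<\frac4{\kappa+1}\qquad\text{for }0\le x\le\frac{\kappa-1}2.
\end{equation}
Applying this with $2\kappa+1$ in place of $\kappa$ gives, for every admissible $\eta$,
\[
\mathcal S(\eta,\kappa)\subseteq\mathcal H\big(\eta,2/(\kappa+1)\big)\subseteq\mathcal S(\eta,2\kappa+1).
\]
So the uncertainty amounts to a factor of two in $\kappa+1$.

It can be removed if $k_r=1$ and $\eta_1\le(\kappa-1)/2$. Then $\psi$ is affine on $[0,\eta_1]$, and Lemmas~\textnormal{\ref{lem:coupling}} and \textnormal{\ref{lem:realize}} show that the column $C$ occurs exactly when $C^\top(I+E)^{-1}C\le1-\omega(0)$. Taking the determinant of $I+N(C)$, we obtain
\[
\mathcal S(\eta,\kappa)=\Big\{\lambda\in\mathcal H(\eta):\ \prod_i\lambda_i\ge\frac{4\kappa}{(\kappa+1)^2}\prod_j(1+\eta_j)\Big\}.
\]
\end{remark}

\section{Regularized IPMs: convergence of PCG}\label{sec:IPM}

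Let $\mu\to0$ be the barrier parameter. We adopt the linear programming regime of \cite[Section 4.1]{GPP}, at the stage where no variable is undecided. Thus $A$ is fixed, $G$ is diagonal, and there is a partition $\{1,\dots,n\}=\mathcal B\cup\mathcal N$ with
\begin{equation}\label{eq:ipm}
\delta=\bm\Theta(\mu),\qquad G_{jj}=\bm\Theta(\mu^{-1})\ \ (j\in\mathcal B),\qquad G_{jj}=O(\mu)\ \ (j\in\mathcal N).
\end{equation}
In \cite{GPP} one drops the columns in $\mathcal N$ together with a few, say $d$, dense columns. Then $k_c$ may well exceed $m$, in which case the count of unit eigenvalues in \cite{GPP} is zero. Both $\kappa(B)$ and $\tau(B)$ may be of order $\mu^{-2}$. However, by Weyl's inequalities, at most $d$ eigenvalues of $E$ exceed $\sigma_{\max}^2(A)\max_{j\in\mathcal N}G_{jj}/\delta$, and this quantity is bounded by a constant $\tau_0$. This splitting into a low-rank part and a bounded part is discussed informally in \cite{GPP}. Here we determine what it yields.

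\subsection{The worst-case number of iterations}

Fix $r\ge1$, $d\ge0$, $\tau_0>0$ and $\varepsilon\in(0,1)$. Consider all instances, with any $m$, $n$ and $k_c$, for which $k_r=r$, $\kappa(B)\le\kappa$, and at most $d$ eigenvalues of $E$ exceed $\tau_0$. Let $\mathrm{It}(\kappa)$ be the least $j$ such that $j$ steps of PCG, in exact arithmetic, reduce the $M$-norm of the error by a factor $\varepsilon$ for all these instances and all starting points. Put
\[
\theta\coloneqq\frac{\sqrt{1+\tau_0}-1}{\sqrt{1+\tau_0}+1}.
\]

\begin{theorem}\label{thm:cg}
For every $\kappa>1$,
\begin{equation}\label{eq:cg}
\mathrm{It}(\kappa)\le d+2r+\left\lceil\frac{\log(2/\varepsilon)+r\log\big((1+\tau_0)\kappa\big)}{\log(1/\theta)}\right\rceil.
\end{equation}
Moreover, as $\kappa\to\infty$,
\[
\mathrm{It}(\kappa)=\frac{r\log\kappa}{\log(1/\theta)}+O(\log\log\kappa).
\]
\end{theorem}
\begin{proof}
By a theorem of Greenbaum \cite{Greenbaum}, the largest relative error after $j$ steps, over all starting points, equals $\min_p\max_i|p(\lambda_i)|$. The minimum is over polynomials of degree at most $j$ with $p(0)=1$. Let $\chi_k$ be the Chebyshev polynomial of degree $k$ for $[1,1+\tau_0]$, with maximum modulus $1$ on that interval. Then $\theta^{-k}/2\le|\chi_k(0)|\le\theta^{-k}$.

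\textbf{Upper bound.} We treat the outliers in the standard way (see \cite{AL}). By Theorem~\ref{thm:main}(b), at most $d+r$ eigenvalues exceed $1+\tau_0$. At most $r$ lie below $1$, and these exceed $1/\kappa$. Let $p(z)$ be the product of $\chi_k(z)/\chi_k(0)$ and the factors $1-z/\lambda_i$ for all these outliers. On $[1,1+\tau_0]$, the factor of a large outlier has modulus at most $1$, and that of a small one at most $(1+\tau_0)\kappa$. So $|p|\le2\theta^k((1+\tau_0)\kappa)^r$ on the spectrum, and \eqref{eq:cg} follows.

\textbf{Lower bound.} For $g>1$, consider the nodes $x_l=4g^{l-1}/(\kappa+1)$, $1\le l\le r$. The values at $0$ of their Lagrange polynomials are $w_l=\prod_{k\ne l}x_k/(x_k-x_l)$. These do not depend on $\kappa$, and they tend to $1,0,\dots,0$ as $g\to\infty$. Fix $g$ with $\varepsilon\sum_l|w_l|<1$.

Let $j=\mathrm{It}(\kappa)\ge1$, and let $z_0,\dots,z_j$ be the points of $[1,1+\tau_0]$ where $|\chi_j|=1$, in order. Let $\eta$ consist of the numbers $z_i-1$ and $r$ further zeros, and take $VV^\top=\diag(0,\dots,0,1-x_1,\dots,1-x_r)$. For large $\kappa$, Theorem~\ref{thm:main}(a) and \eqref{eq:window} give an instance whose spectrum contains every $z_i$ and every $x_l$. Hence some $p$ of degree at most $j$ has $p(0)=1$ and $|p|\le\varepsilon$ at all these points.

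The remainder formula for interpolation at the $x_l$ gives $\xi\in(0,1)$ with
\[
1=\sum_lw_l\,p(x_l)+\frac{p^{(r)}(\xi)}{r!}\prod_l(-x_l).
\]
Thus $|p^{(r)}(\xi)|\ge c\kappa^r$, with $c>0$ independent of $\kappa$.

Next, expand $p$ in the Lagrange basis of the nodes $z_i$. At $\xi<1$, the $r$-th derivatives of the basis polynomials alternate in sign, as do the values $\chi_j(z_i)$. Therefore $|p^{(r)}(\xi)|\le\varepsilon|\chi_j^{(r)}(\xi)|$. All zeros of $\chi_j$ exceed $1$, so the product rule gives $|\chi_j^{(r)}(\xi)|\le j^r|\chi_j(0)|\le j^r\theta^{-j}$. We conclude that
\[
j\log(1/\theta)\ge r\log\kappa-r\log j-O(1).
\]
Since $j=O(\log\kappa)$ by \eqref{eq:cg}, the result follows.
\end{proof}

\begin{remark}
The outlier count $2k_r+k_c$ suggests that a sparsified row costs twice as much as a dropped column. In the setting of Theorem~\textnormal{\ref{thm:cg}} the ratio is unbounded. A dense column adds one iteration to \eqref{eq:cg}, whatever its size, while each row costs about $\log\kappa/\log(1/\theta)$ iterations in the worst case.
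\end{remark}

\subsection{The eigenvalues in the IPM limit}

Finally, we determine when a given problem has eigenvalues as small as $1/\kappa$. Let $A_1$ and $A_2$ consist of the first $r$ and the last $s$ rows of $A$. Let $\mathcal D$ be the fixed set of dropped columns, and let a superscript select columns. Define
\[
h_-\coloneqq\rank A_1^{\mathcal B}+\rank A_2^{\mathcal B}-\rank A^{\mathcal B},\qquad
h_+\coloneqq\rank A_2^{\mathcal B}-\rank A_2^{\mathcal B\setminus\mathcal D}.
\]

\begin{theorem}\label{thm:limit}
Under \eqref{eq:ipm}, exactly $h_-$ eigenvalues of $P^{-1}M$ are $\bm\Theta(\mu^2)$, exactly $h_+$ are $\bm\Theta(\mu^{-2})$, and all others are $\bm\Theta(1)$. The constants depend only on $A$, the index sets and the constants in \eqref{eq:ipm}.
\end{theorem}
\begin{proof}
Uniformly in $y=(y_1,y_2)\ne0$, we have
\begin{align*}
y^\top My&=\bm\Theta\Big(\mu^{-1}\|(A^{\mathcal B})^\top y\|^2+\mu\|y\|^2\Big),\\
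y^\top Py&=\bm\Theta\Big(\mu^{-1}\big(\|(A_1^{\mathcal B})^\top y_1\|^2+\|(A_2^{\mathcal B\setminus\mathcal D})^\top y_2\|^2\big)+\mu\|y\|^2\Big).
\end{align*}
Let $\mathcal X$ and $\mathcal Y$ be the null spaces of the forms multiplying $\mu^{-1}$ in the first and second line. Choose a basis of $\mathbb{R}^m$, independent of $\mu$, that contains bases of $\mathcal X\cap\mathcal Y$, $\mathcal X$ and $\mathcal Y$. In this basis, $y^\top My$ is within constant factors of the diagonal form with weight $\mu$ on the basis vectors in $\mathcal X$ and weight $\mu^{-1}$ on the others. The same holds for $P$ and $\mathcal Y$.

By the Courant--Fischer theorem, the ordered eigenvalues are within constant factors of the ordered ratios of these weights. The ratio $\mu^2$ occurs $\dim\mathcal X-\dim(\mathcal X\cap\mathcal Y)$ times, the ratio $\mu^{-2}$ occurs $\dim\mathcal Y-\dim(\mathcal X\cap\mathcal Y)$ times, and the rest equal $1$. Since
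\[
\mathcal X\cap\mathcal Y=\{y:\ (A_1^{\mathcal B})^\top y_1=0,\ (A_2^{\mathcal B})^\top y_2=0\},
\]
these two counts are $h_-$ and $h_+$.
\end{proof}

\begin{remark}
If $A^{\mathcal B}$ has full row rank, then $h_-=0$. The smallest eigenvalue then stays bounded away from zero, although the lower endpoint of \eqref{eq:old} is $\bm\Theta(\mu^2)$. Placing $h_+$ roots at the large eigenvalues, as in the proof of \eqref{eq:cg}, shows that PCG then needs $h_++O(\log(2/\varepsilon))$ iterations, uniformly in $\mu$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have characterized the spectra that the preconditioner of \cite{GPP} can produce, and we have found the exact range of each eigenvalue at every level of regularization. This gives the optimal form of the main theorem of \cite{GPP} and a sharp asymptotic iteration count for PCG.

Two questions remain. For fixed $\kappa$, we have not determined in general which complete spectra occur when the smallest eigenvalue lies in the window of Remark~\ref{rem:window}. Also, our iteration counts assume exact arithmetic, and rounding errors can make large outliers more costly.

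\appendix
\section{Proof of Lemma~\ref{lem:flow}}\label{app}

The lemma is an eigenvalue analogue of the classical factorization of the Schur function of a disconnected skew shape, and a proof through Littlewood--Richardson coefficients and \cite{Fulton,LP} should be possible. We argue directly. We construct a flow on $W$ that moves the positive and the negative eigenvalues apart at unit speed, with $E$ fixed. Once the two groups are far apart, they decouple.

\textbf{Step 1: a flow.} Let $W\succ0$, $R=W^{1/2}$ and $N=N(R)$. Then
\[
N^{-1}=\begin{bmatrix}-R^{-1}ER^{-1}&R^{-1}\\R^{-1}&0\end{bmatrix},
\]
and $N$ has $s$ positive and $s$ negative eigenvalues. Let $\Gamma(W)\succ0$ be one half of the $(2,2)$ block of $(N^2)^{-1/2}$. It is a real analytic function of $W\succ0$.

Let $(u_j,v_j)$, $1\le j\le2s$, be any orthonormal eigenbasis of $N$, with eigenvalues $\nu_j$. The $(2,2)$ block of $N^{-1}$ vanishes, so $\sum_jv_jv_j^\top/\nu_j=0$. Hence
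\[
\Gamma(W)=\sum_{\nu_j>0}\frac{v_jv_j^\top}{|\nu_j|}=\sum_{\nu_j<0}\frac{v_jv_j^\top}{|\nu_j|}.
\]
Each sum has the form $XX^\top$, where $X$ is a \emph{square} matrix with columns $v_j/\sqrt{|\nu_j|}$. Thus $X^\top\Gamma(W)^{-1}X=I$, and in particular
\begin{equation}\label{eq:unit}
v_j^\top\Gamma(W)^{-1}v_j=|\nu_j|\qquad(1\le j\le2s).
\end{equation}

Consider, in the positive definite cone, the initial value problem
\[
\dot W(t)=\Gamma(W(t))^{-1},\qquad W(0)=W_0\succ0.
\]
Its solution is analytic. By Rellich's theorem \cite[Chapter II]{Kato}, the eigenvalues and an orthonormal eigenbasis of $N(R(t))$ can be chosen analytic in $t$. Using $Rv_j=\nu_ju_j$, the identity $\dot W=R\dot R+\dot RR$, and \eqref{eq:unit}, we find
\[
\dot\nu_j=2u_j^\top\dot Rv_j=\frac{2v_j^\top R\dot Rv_j}{\nu_j}=\frac{v_j^\top\dot Wv_j}{\nu_j}=\operatorname{sign}\nu_j.
\]
No $\nu_j$ vanishes along the solution. Therefore
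\begin{equation}\label{eq:shift}
a_i(W(t))=a_i(W_0)+t,\qquad b_i(W(t))=b_i(W_0)+t\qquad(1\le i\le s).
\end{equation}
Let $t_0=\min\{a_s(W_0),b_s(W_0)\}$. We have $\|W\|\le\|N\|^2$ and $\det W=|\det N|=\prod_ia_i(W)b_i(W)$. By \eqref{eq:shift}, while $t$ stays in a compact subset of $(-t_0,\infty)$, the solution stays in a compact subset of the positive definite cone. So the solution exists, and \eqref{eq:shift} holds, for all $t>-t_0$.

\textbf{Step 2: decoupling.} Let $Y$ range over a bounded set of symmetric matrices, and put $R=tI+Y+E/2$. We claim that, for all sufficiently large $t$, we have $R\succ0$ and
\begin{equation}\label{eq:decouple}
\big|a_i(R^2)-t-\lambda_i(E+Y)\big|\le\frac{\|E\|^2}{4t},\qquad
\big|b_i(R^2)-t-\lambda_i(Y)\big|\le\frac{\|E\|^2}{4t}.
\end{equation}
Positive definiteness is clear. Conjugation by the orthogonal matrix $\frac1{\sqrt2}\left[\begin{smallmatrix}I&-I\\I&I\end{smallmatrix}\right]$ turns $N(R)$ into
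\[
\begin{bmatrix}tI+E+Y&0\\0&-tI-Y\end{bmatrix}+\Delta,\qquad \Delta=\frac12\begin{bmatrix}0&E\\E&0\end{bmatrix}.
\]
Since $\pm\Delta\preceq\diag(E^2/(4t),\,tI)$, this matrix lies between
\[
\diag\Big(tI+E+Y-\frac{E^2}{4t},\ -2tI-Y\Big)\quad\text{and}\quad\diag\Big(tI+E+Y+\frac{E^2}{4t},\ -Y\Big).
\]
For large $t$, the $s$ largest eigenvalues of both bounds come from their first blocks. Weyl's inequalities give the first estimate in \eqref{eq:decouple}. The second follows in the same way from $\pm\Delta\preceq\diag(tI,\,E^2/(4t))$, applied to the $s$ smallest eigenvalues.

\textbf{Step 3: (i) implies (ii).} Suppose first that $W\succ0$. Start the flow at $W_0=W$, and put
\[
Y(t)=W(t)^{1/2}-tI-E/2.
\]
Deleting $E$ from $N(W(t)^{1/2})$ leaves a matrix with eigenvalues $\pm\lambda_i(W(t)^{1/2})$. By Weyl's inequalities and \eqref{eq:shift}, $|\lambda_i(W(t)^{1/2})-a_i-t|\le\|E\|$. So $Y(t)$ stays bounded as $t\to\infty$. By \eqref{eq:shift} and \eqref{eq:decouple}, any limit point $Y$ satisfies (ii).

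If $W$ is singular, apply this to $W+\varepsilon I$ and let $\varepsilon\to0$. The resulting matrices $Y$ have spectra $b(W+\varepsilon I)$, so they are bounded, and any limit point satisfies (ii).

\textbf{Step 4: (ii) implies (i).} For large $t$, let $W_t=(tI+Y+E/2)^2$ and $\varepsilon_t=(1+\|E\|^2)/t$. Since $a,b\ge0$, estimate \eqref{eq:decouple} shows that all entries of $a(W_t)$ and $b(W_t)$ exceed $t-\varepsilon_t$. By Step 1, the flow starting at $W_t$ can be run backwards for time $t-\varepsilon_t$. Call the result $W_t'\succ0$. By \eqref{eq:shift} and \eqref{eq:decouple}, $a(W_t')\to a$ and $b(W_t')\to b$ as $t\to\infty$. In particular, the matrices $W_t'$ are bounded, and any limit point $W\succeq0$ satisfies (i). \qed

\end{document}
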